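# A misspecification threshold for covariance-assisted tensor response regression with large random cores

Claude

*Autonomous unpublished manuscript*

Covariance-assisted tensor response regression requires the factors of the coefficient to be eigenvectors of the error covariance matrices. We ask how far this requirement may be violated. We consider a $d\times\cdots\times d$ response of order $M\ge3$, a scalar predictor, tensor t errors with more than two degrees of freedom, and evenly spread nominal eigenvalues. The coefficient has a Bernoulli–Gaussian core of density $\theta$, with between roughly $d^{(M+1)/2}$ and $d^M$ nonzero entries. The entrywise standard error $\sigma$ of least squares is at most polylogarithmically small. Each factor satisfies its eigenvector equation up to an error $\alpha$, in any way that does not depend on the core. The critical level is
$$\alpha_*=\left\{\frac{\theta}{d(\theta+\sigma^2)^2}\right\}^{2/(M+1)}.$$
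If $\alpha$ and the sampling error of the covariance are below $\alpha_*$ by a polylogarithmic factor, a polynomial-time estimator comes within a factor $O(\log d)$ of the squared error of an oracle that knows the factors and the support. If $(2D)^{C}\alpha_*\le\alpha\le1$, there is a violation under which no polynomial estimator of degree $D$ asymptotically improves on linear shrinkage, even with the covariance known.

**Keywords and phrases:** Computational threshold, Envelope method, Model misspecification, Tensor decomposition.

## 1. INTRODUCTION

A regression with a tensor response has one coefficient for every entry of the response, so accurate estimation depends on structure. Sparsity and low rank are common choices [16, 21]. Envelope methods [5, 11, 24] use a further resource by tying the coefficient to the covariance of the errors.

Wang and Zhang [20] gave a particularly direct form of this idea. In their covariance-assisted tensor low-rank (CATL) model, the coefficient is a sum of $R$ outer products of eigenvectors of the mode-wise covariance matrices. A difficult tensor decomposition is then replaced by a few eigendecompositions. Their theory assumes exact alignment and fixed $R$. They also report simulations in which the method deteriorates slowly as the alignment is disturbed, and they note that it fails when the covariance is uninformative. Since alignment is unlikely to be exact in data, the value of the approach depends on where the boundary between these two behaviors lies.

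We locate this boundary for random coefficients of large rank. This is the regime in which CATL differs most from the tensor envelope. Every matricization of the coefficient has full rank, so an envelope gives no reduction, while CATL can still give a large one. We measure misspecification by the largest residual $\alpha$ in the eigenvector equations.

Under the assumptions of Section 5, we make three contributions. First, we construct a polynomial-time estimator with nearly oracle error when $\alpha$ and the sampling error of the covariance are below $\alpha_*$. It uses the covariance only to localize a fourth-order statistic, so it can succeed when the eigenvectors are nearly orthogonal to the factors. For a three-way response with little noise, eigenvectors can be lost once $\alpha$ exceeds about $1/d$, whereas $\alpha_*\asymp d/\sqrt R\ge d^{-1/2}$. Second, we prove a lower bound for polynomial estimators which, at polylogarithmic degree, matches $\alpha_*$ up to logarithmic factors. Third, this lower bound is uniform as the noise vanishes. Beyond a rank of about $d^{M-1}\alpha^{-(M+1)/2}$, no sample size lets such estimators gain on linear shrinkage.

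Section 2 fixes notation and Section 3 states the model. Section 4 describes the estimator, Section 5 gives the results, Section 6 compares them with earlier work, and Section 7 discusses their limits. All proofs are in the Supplementary Materials that follow.

## 2. PREPARATIONS

### 2.1 Tensor notation

Following [8], $\mathbf A_{(m)}$ is the mode-$m$ matricization, $\mathbf A\times_m\mathbf V$ is the mode-$m$ product, and $[\![\mathbf A;\mathbf V_1,\dots,\mathbf V_M]\!]$ is the Tucker product. We shorten the last to $[\![\mathbf A;\mathbf V]\!]$ and define the Kronecker product $\mathbf V_{-m}$ by $[\![\mathbf A;\mathbf V^T]\!]_{(m)}=\mathbf V_m^T\mathbf A_{(m)}\mathbf V_{-m}$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.

The order $M\ge3$ is fixed and each mode has dimension $d\to\infty$. We put
$$p=d^M,\qquad N=d^{M-1},\qquad L=\log d.$$
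"With high probability" means with probability tending to one.

### 2.2 Robust tensor response regression

We observe
$$\mathbf Y_i=\mathbf BX_i+\varsigma\,\mathbf E_i,\qquad i=1,\dots,n,\tag{1}$$
where the $X_i$ are fixed scalars and the $\mathbf E_i$ are independent tensor t errors [21]. That is, $\mathbf E_i$ is $G_i^{-1/2}$ times a centered normal tensor with covariance $\boldsymbol\Sigma_M\otimes\cdots\otimes\boldsymbol\Sigma_1$, with $G_i\sim\chi^2_\nu/\nu$ independent of that tensor. Normal errors correspond to $\nu=\infty$. We write $\sigma^2=\varsigma^2/n$.

## 3. MODEL

Let $\boldsymbol\Gamma_m=(\boldsymbol\gamma_{m1},\dots,\boldsymbol\gamma_{md})$ be orthogonal matrices and let $\lambda_{mj}$ be nominal eigenvalues. We assume
$$\mathbf B=[\![\mathbf A;\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_M]\!],\qquad \max_{m,j}\|\boldsymbol\Sigma_m\boldsymbol\gamma_{mj}-\lambda_{mj}\boldsymbol\gamma_{mj}\|\le\alpha,\tag{2}$$
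where the core $\mathbf A$ is sparse. None of $\mathbf A$, $\boldsymbol\Gamma_m$, $\boldsymbol\Sigma_m$ or $\lambda_{mj}$ is known.

For $\alpha=0$, this is a CATL model with one rank-one term for each nonzero entry of $\mathbf A$. Replacing an aligned covariance $\boldsymbol\Sigma_m^0$ by $(1-\alpha)\boldsymbol\Sigma_m^0+\alpha\boldsymbol\Phi_m$, the form of perturbation used in [20, Section 7.3], gives (2) at level $\alpha\|\boldsymbol\Phi_m-\boldsymbol\Sigma_m^0\|$.

Let $\theta$ be the probability that a core entry is nonzero. We use
$$R=\theta p,\qquad s=\theta N,\qquad v=\theta+\sigma^2,\qquad \alpha_*=\Big(\frac{\theta}{dv^2}\Big)^{2/(M+1)}.\tag{3}$$
Thus $R$ is the expected number of terms and $s$ is the expected number in one slice.

## 4. A LOCALIZED DECOMPOSITION-BASED ESTIMATION METHOD

The method uses $\theta$, $\sigma$ and two sufficiently large constants $K$ and $C_1$. It does not use $\alpha$.

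Split the sample into five batches of nearly equal size. Let $\widetilde{\mathbf B}^{(1)},\dots,\widetilde{\mathbf B}^{(4)}$ be the least squares estimates from the first four. In the fifth batch, form $n'$ disjoint pairs, and let $\mathbf D_i$ be the difference of the two values of $\mathbf Y/X$ in pair $i$. Using the Euclidean weights of [20], set
$$\widehat{\boldsymbol\Sigma}_m=\frac d{n'}\sum_{i=1}^{n'}\frac{\mathbf D_{i(m)}\mathbf D_{i(m)}^T}{\|\mathbf D_i\|_F^2},\qquad w=\alpha_*L^{-K/2}.$$
The intervals $[tw,(t+1)w)$, $t\in\mathbb Z$, define spectral projections of each $\widehat{\boldsymbol\Sigma}_m$.

We describe the statistic for mode 1; the other modes are treated alike. Merge the remaining modes into two groups, of $\lfloor(M-1)/2\rfloor$ and $\lceil(M-1)/2\rceil$ modes, so that an entry has index $a=(i,j,l)$. Kronecker products of the spectral projections give orthogonal resolutions of the identity $\{\mathbf P^t\}$ and $\{\mathbf Q^t\}$ for the two groups. Put
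$$\mathcal K_{j_1j_2j_3j_4}=\sum_tP^t_{j_1j_3}P^t_{j_2j_4},\qquad \mathcal K'_{l_1l_2l_3l_4}=\sum_tQ^t_{l_1l_4}Q^t_{l_2l_3}.$$
Let $f(x)=\min\{1,(2-|x|)_+\}$. For $z\in w\mathbb Z\cap[0,c_2]$, with $c_2$ as in Section 5, let $\mathbf F=f\{(\widehat{\boldsymbol\Sigma}_1-z\mathbf I)/w\}$ have columns $\mathbf f_i$. Writing $\delta_{bc}=1\{a_b=a_c\}$, define the $d^2\times d^2$ matrix
$$\mathbf T_z=\sum_{a_1,\dots,a_4}\Big\{\prod_{b=1}^4\widetilde B^{(b)}_{a_b}-\theta^2(\delta_{12}\delta_{34}+\delta_{13}\delta_{24}+\delta_{14}\delta_{23})\Big\}\,\mathcal K_{j_1j_2j_3j_4}\mathcal K'_{l_1l_2l_3l_4}\,(\mathbf f_{i_1}\otimes\mathbf f_{i_2})(\mathbf f_{i_3}\otimes\mathbf f_{i_4})^T.\tag{4}$$

Finally, let $\eta_\tau(x)=\operatorname{sign}(x)\min\{|x|,2(|x|-\tau)_+\}$, applied entrywise. Let $\operatorname{clip}(\cdot)$ truncate singular values at $2\sqrt s$.

**Algorithm 1.**

1. For each mode and each $z$, apply the procedure of Lemma 3 to $\mathbf T_z/\max_{z'}\|\mathbf T_{z'}\|$ with tolerance $L^{-13}$. Among all vectors found for the mode, keep a maximal subset whose pairwise inner products are at most $1/2$ in absolute value. These form the columns of $\mathbf V_m$. Set $\epsilon=L^{-6}$.
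2. Let $\mathcal V_m$ consist of the matrices of operator norm at most one whose columns are within $\epsilon$ of the current columns of $\mathbf V_m$. Put $\tau=3ML\epsilon$. Starting from any $\mathbf V_m\in\mathcal V_m$, repeat the following simultaneous update $\lceil\log_2(8d/\epsilon)\rceil$ times:
$$\mathbf W=\eta_\tau([\![\widetilde{\mathbf B}^{(1)};\mathbf V^T]\!]),\qquad \mathbf V_m\leftarrow\arg\max_{\mathbf V'\in\mathcal V_m}\big\langle\mathbf V',\ \widetilde{\mathbf B}^{(1)}_{(m)}\mathbf V_{-m}\operatorname{clip}(\mathbf W_{(m)})^T\big\rangle.$$
3. If $\epsilon\ge C_1\sigma\sqrt{dL}$, halve $\epsilon$ and return to Step 2.
4. Let $\widehat{\boldsymbol\Gamma}_m$ be an orthogonal matrix nearest to $\mathbf V_m$ in Frobenius norm. Let $\widehat{\mathbf A}$ retain the $\lfloor2R\rfloor$ entries of $[\![\widetilde{\mathbf B}^{(1)};\widehat{\boldsymbol\Gamma}^T]\!]$ of largest magnitude. Output $\widehat{\mathbf B}=[\![\widehat{\mathbf A};\widehat{\boldsymbol\Gamma}]\!]$.

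If a step is undefined, the output is zero. Step 4 is the selection step of [20], carried out in a corrected basis. The reason for (4) is that an approximate eigenvector lies almost entirely in a narrow spectral window. Restricting a fourth-order contraction to such windows keeps a fixed fraction of its signal and removes most of its variance.

## 5. THEORY

Let $0<c_1<1<c_2$ be fixed. Generic constants $c$ and $C$ depend only on $M,\nu,c_1,c_2$.

**(A1)** We have $c_1\le|X_i|\le c_2$, $\nu\in(2,\infty]$ is fixed, and $n\to\infty$ at any rate. Each $\boldsymbol\Sigma_m$ has trace $d$ and eigenvalues in $[c_1,c_2]$.

**(A2)** The values $\lambda_{m1}\le\dots\le\lambda_{md}$ lie in $[c_1,c_2]$ and sum to $d$. They satisfy $c_1r/d\le\lambda_{m,j+r}-\lambda_{mj}\le c_2r/d$ whenever $r\ge L$.

**(A3)** The entries of $\mathbf A$ are independent, equal to zero with probability $1-\theta$ and standard normal otherwise. They are independent of the errors and of $(\boldsymbol\Gamma_m,\boldsymbol\Sigma_m)_m$.

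**(A4)** We have $d^{(M+1)/2}L^{MK}\le R\le p/L^2$ and $0<\sigma\le L^{-6}$.

The trace condition in (A1) fixes the scale. Assumption (A2) says that the nominal spectrum is evenly spread, and it requires no gap between neighboring eigenvalues. Assumption (A4) specifies the range of ranks and makes a typical nonzero coefficient visible when the factors are known. It implies
$$s\ge\sqrt N L^{MK}\ge dL^{MK},\qquad \alpha_*\ge L^{3K/2}/d.\tag{5}$$

**Theorem 1.** *Assume (1), (2) and (A1)–(A4). If*
$$\alpha+(nd^{M-2})^{-1/2}\le\alpha_*L^{-K},\tag{6}$$
*then, with high probability and for some signed permutation matrices $\boldsymbol\Pi_m$,*
$$\|\widehat{\mathbf B}-\mathbf B\|_F^2\le C\sigma^2R\log d,\qquad \|\widehat{\boldsymbol\Gamma}_m-\boldsymbol\Gamma_m\boldsymbol\Pi_m\|_F^2\le C\sigma^2d\log d.$$
*This holds uniformly over all admissible $\boldsymbol\Gamma_m$ and $\boldsymbol\Sigma_m$. The algorithm takes time polynomial in $n$, $d$ and $\log(1/\sigma)$, with eigendecompositions and semidefinite programs of polynomial size treated as exactly solvable.*

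An oracle that knows the factors and the support has risk of order $\sigma^2R$, so the bound is optimal up to the logarithm. The second term in (6) is the sampling error of the covariance. By (5), it is negligible if $M\ge4$ or $n\ge d$.

For the converse, let $L^2/d\le\alpha\le1$ and $k=\lfloor\alpha d/(2c_2)\rfloor$. Cut $\{1,\dots,d\}$ into consecutive runs with lengths in $[k,2k)$. Let $\boldsymbol\Sigma_m$ be diagonal and equal on each run to the average of the $\lambda_{mj}$ over that run. Let the $\boldsymbol\Gamma_m$ be block diagonal, with independent Haar orthogonal blocks on the runs. By (A2), every realization satisfies (2). We call this the *tied instance*.

An estimator has *degree $D$* if its entries are polynomials of degree at most $D$ in the entries of $\mathbf Y_1,\dots,\mathbf Y_n$. Its coefficients may depend on $\theta$, $\sigma$, the $\boldsymbol\Sigma_m$, the $X_i$ and the latent $G_i$.

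**Theorem 2.** *Assume (A1)–(A4). There is a constant $C_0$ such that the following holds whenever $D\ge1$ and $(2D)^{C_0}\alpha_*\le\alpha\le1$. In the tied instance, condition on any $G_1,\dots,G_n$ with $n/2\le\sum_iG_i\le2n$.*

*(a) The best linear estimator has risk $\mathcal R_{\rm lin}\asymp\min(R,p\sigma^2)$, and every estimator of degree $D$ satisfies*
$$\mathrm E\|\widehat{\mathbf B}-\mathbf B\|_F^2\ge(1-C\sigma^2d^2/R)\,\mathcal R_{\rm lin}=\{1-o(1)\}\mathcal R_{\rm lin}.$$

*(b) Let $\boldsymbol\Delta=\sum_j\boldsymbol\gamma_{1j}^{\otimes4}$, which encodes the mode-1 factors up to order and sign. Every estimator of degree $D$ satisfies $\mathrm E\|\widehat{\boldsymbol\Delta}-\boldsymbol\Delta\|_F^2\ge\{1-C/(\alpha d)\}\,d$. The zero estimator has risk $d$.*

The condition on the $G_i$ holds with high probability. The next result separates $\alpha_*$ from the limits of eigenvector methods and of unrestricted computation.

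**Proposition 1.** *Assume (1), (2) and (A1)–(A4).*

*(a) In the tied instance, every orthonormal basis $\{\mathbf u_i\}$ computed from the covariance matrices and the least squares residuals satisfies $\mathrm E\max_i\langle\mathbf u_i,\boldsymbol\gamma_{mj}\rangle^4\le C/(\alpha d)$.*

*(b) For every $\alpha$, an exhaustive search attains $\|\widehat{\mathbf B}-\mathbf B\|_F^2\le C\sigma^2R\log(d/\sigma)$ with high probability.*

**Corollary 1.** *Assume (1), (2) and (A1)–(A3), with $R=d^r$, $\sigma^2=d^{-b}$ and $\alpha=d^{-a}$ for fixed $(M+1)/2<r<M$, $b>0$ and $a\ge0$. Put*
$$a_*=\frac2{M+1}\{1+M-r-2\min(M-r,b)\}.$$
*If $M=3$, assume also that $n\ge d$ or $a_*<1/2$. When $a>a_*$, Algorithm 1 has squared error $o\{\min(R,p\sigma^2)\}$ with high probability. When $a<a_*$, there is $\kappa>0$ such that in the tied instance every estimator of degree $d^\kappa$ has risk at least $c\min(R,p\sigma^2)$.*

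Apart from logarithms, $\alpha\ll\alpha_*$ amounts to the two requirements
$$n\gg\varsigma^2(d/\theta)^{1/2}\alpha^{(M+1)/4},\qquad R\ll d^{M-1}\alpha^{-(M+1)/2}.$$
Misspecification therefore has two costs. It raises the necessary sample size, and it imposes a ceiling on the rank that further observations do not lift.

## 6. COMPARISON

### 6.1 Covariance-assisted and envelope regression

The guarantee in [20] concerns fixed $R$, $\alpha=0$ and $\nu>4$. The results here concern large $R$, allow violations of the eigenvector equations, and include a converse. They do not contain the fixed-rank guarantee. Tensor envelopes [11] and tensor SVD [23] exploit small multilinear rank. In our setting, each $\mathbf B_{(m)}$ has $d$ nearly equal singular values, by (E1) below.

### 6.2 Tensor decomposition and other related methods

For tensors with independent random components, decomposition algorithms and low-degree lower bounds meet at rank about $d^{3/2}$ when $M=3$ [12, 22]. Here the components share factors, and the covariance supplies side information. Sparse cores also appear in Kronecker-structured dictionary learning [15], and fourth moments are used in tensor independent component analysis [19]. Those works observe many independent cores, whereas a regression has only one.

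We build on several earlier ideas. Lemma 3 adapts the Gaussian rounding of [12, 13]. Steps 2 and 3 follow the pattern of alternating minimization for dictionaries [1], and Lemma 1 uses the iteration method of [2]. The lower bound starts from the cumulant bound of [14], combined with conditioning as in [6]. Lemma 6 uses Schwinger–Dyson equations, as in [4]. Low-degree bounds for other tensor models appear in [7, 9].

Two further ingredients are needed here. One is the analysis of (4) for windows that need not commute with the true factors. The other is Lemma 5, which replaces the noise variance in the bound of [14] by the total variance divided by $6D^2$.

## 7. DISCUSSION

Within this model, the covariance need only place each factor in a subspace of dimension about $d\alpha_*$. The regression signal then determines the factor within that subspace.

Theorem 2 is an unconditional statement about polynomial estimators. It is evidence for, and not a proof of, hardness for all efficient algorithms. The threshold concerns the worst violation of a given size, and particular violations may be more benign. We have not optimized the logarithmic powers or the large polynomial running time, and we make no claim about performance at practical dimensions. Smaller ranks, unequal mode dimensions and other laws for the core are not covered.

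## SUPPLEMENTARY MATERIALS

### S1. Matrix inequalities

Write $x\lesssim y$ if $x\le CL^{C}y$ with $C$ independent of $K$, and put $|||\mathbf S|||=(\mathrm E\|\mathbf S\|^2)^{1/2}$. All matrices below have dimensions polynomial in $d$. For independent centered matrices $\mathbf S_i$, Theorem I of [18] gives
$$\Big|\Big|\Big|\sum_i\mathbf S_i\Big|\Big|\Big|\lesssim\Big\|\sum_i\mathrm E\mathbf S_i\mathbf S_i^T\Big\|^{1/2}+\Big\|\sum_i\mathrm E\mathbf S_i^T\mathbf S_i\Big\|^{1/2}+\big(\mathrm E\max_i\|\mathbf S_i\|^2\big)^{1/2}.\tag{7}$$
For fixed symmetric $d\times d$ matrices $\mathbf S_i$ and independent standard normal $g_i$, Theorem 4.1.1 of [17] gives
$$\mathrm E\Big\|\sum_ig_i\mathbf S_i\Big\|\le\Big\{2\log(2d)\Big\|\sum_i\mathbf S_i^2\Big\|\Big\}^{1/2}.\tag{8}$$

Given matrices $\mathbf M_{a_1\dots a_r}$, label each index *row*, *column* or *fixed*. Append the first two kinds to the row and column indices respectively, and maximize the operator norm over the values of the fixed indices. We call the result the *flattening norm* of the labeling.

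**Lemma 1.** *Let $\xi^1,\dots,\xi^r$, $r\le4$, be independent arrays of independent centered variables with $\operatorname{var}\xi^b_a\le\omega_b^2$ and $\mathrm E\max_a(\xi_a^b)^2\lesssim1$. Then*
$$\Big|\Big|\Big|\sum\xi^1_{a_1}\cdots\xi^r_{a_r}\mathbf M_{a_1\dots a_r}\Big|\Big|\Big|\lesssim\max_{\rm labelings}\Big\{\text{flattening norm}\times\prod_{b\text{ not fixed}}\omega_b\Big\}.$$

*Proof.* Apply (7) to $\xi^1$, conditionally on the other arrays. Its three terms correspond to the three labels for $a_1$, where a maximum over $a_1$ is the norm of a direct sum. Each resulting matrix is multilinear in the remaining arrays, so the argument can be repeated. ∎

### S2. The initial estimate

In Sections S2 and S3 we assume the hypotheses of Theorem 1.

Each $\mathbf D_i$ is a scalar multiple of a normal tensor $\mathbf O_i$ with covariance $\bigotimes_m\boldsymbol\Sigma_m$. The matrix $(n'N)^{-1}\sum_i\mathbf O_{i(m)}\mathbf O_{i(m)}^T$ has mean $\boldsymbol\Sigma_m$. After diagonalizing the other modes, it is an average of $n'N$ independent normal outer products with bounded weights. Bernstein's inequality on a net of the sphere bounds its expected error by $C\{d/(nN)\}^{1/2}$. Inserting the weights $p/\|\mathbf O_i\|_F^2$ changes it by $O(p^{-1/2})$ in expected norm, by Hölder's inequality. Hence (5), (6) and Markov's inequality give, with high probability,
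$$\widehat\alpha:=\max_{m,j}\|\widehat{\boldsymbol\Sigma}_m\boldsymbol\gamma_{mj}-\lambda_{mj}\boldsymbol\gamma_{mj}\|\le2L^{1-K/2}w.\tag{9}$$

Since $\nu>2$, we also have $\sum_iG_i^{-1}\le Cn$ with high probability. Condition on the $G_i$ and the fifth batch, with both events holding. Then $\widetilde{\mathbf B}^{(b)}=\mathbf B+\mathbf Z^{(b)}$, where the $\mathbf Z^{(b)}$ are independent centered normal tensors with covariance at most $C\sigma^2\mathbf I$. The construction is equivariant under orthogonal changes of coordinates in each mode, so we take $\boldsymbol\Gamma_m=\mathbf I$ and $\mathbf B=\mathbf A$.

Let $\mathbf P$ be the spectral projection of $\widehat{\boldsymbol\Sigma}_m$ for an interval $J$ of length at most $4w$. Then
$$\|\mathbf P\mathbf e_j\|\le\min\{1,\widehat\alpha/\operatorname{dist}(\lambda_{mj},J)\}.$$
By (A2) and (5), an interval of length $w$ contains at most $Cwd$ nominal eigenvalues. Summing squares over $j$ gives $\operatorname{rank}\mathbf P\le Cwd$.

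In this section only, put $k=\min(d,Cwd)$. Then $\operatorname{rank}\mathbf F\le k$. The ranks of $\mathbf P^t$ and $\mathbf Q^t$ are at most $k_2=k^{\lfloor(M-1)/2\rfloor}$ and $k_3=k^{\lceil(M-1)/2\rceil}$. Define $\Psi=v^2k^{(M+1)/2}\sqrt N$. By (3),
$$v^2k^M\le\Psi=s\,\{k/(d\alpha_*)\}^{(M+1)/2}\le CsL^{-K}.\tag{10}$$

**Lemma 2.** $\big(\mathrm E\max_z\|\mathbf T_z-\mathrm E\mathbf T_z\|^2\big)^{1/2}\lesssim sL^{-K/2}$.

*Proof.* We bound flattening norms uniformly in $z$. Applying Lemma 1 to the direct sum over $z$ then gives the maximum. By multilinearity and Jensen's inequality, we may add independent normal noise so that each $\mathbf Z^{(b)}$ has covariance exactly $C\sigma^2\mathbf I$.

*Step 1: expansion.* Put $y_b=\widetilde B^{(b)}_{a_b}$. The Wick product ${:}\prod_{b\in J}y_b{:}$ is the coefficient of $\prod_{b\in J}x_b$ in $e^{\sum x_by_b}/\mathrm Ee^{\sum x_by_b}$. It is centered for nonempty $J$, and it factors over independent groups of variables. Odd moments vanish, so
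$$y_1y_2y_3y_4-\mathrm Ey_1y_2y_3y_4={:}y_1y_2y_3y_4{:}+\theta\sum_{\{b,b'\}}\delta_{bb'}\,{:}y_cy_{c'}{:},\tag{11}$$
where the sum is over six pairs and $\{c,c'\}$ is the complementary pair.

Split each Wick product according to the partition $\pi$ that records which of its indices are equal. A block $J$ with common index $a$ contributes $\xi_a^J={:}\prod_{b\in J}\widetilde B^{(b)}_a{:}$. This variable has variance at most $C(\theta+v^{|J|})$, and $\mathrm E\max_a(\xi^J_a)^2\lesssim1$.

Assign each $a$ independently and uniformly to one block of $\pi$. The sum over distinct indices is $|\pi|^{|\pi|}$ times the expectation of the sum in which each block uses only its assigned indices. Given the assignment, the arrays are independent and Lemma 1 applies. Removing the restrictions on the indices can only increase a flattening norm.

A nonfixed block has weight at most $C(\sqrt\theta+v^{|J|/2})$. Identifying indices with the same label selects a submatrix. The term $v^{|J|/2}$ is therefore covered by splitting $J$ into singletons with that label. It suffices to use weight $\sqrt v$ for singletons and $\sqrt\theta$ for larger blocks.

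*Step 2: the three factors.* For the first term of (11), every flattening is a Kronecker product of a mode-1 factor and flattenings of $\mathcal K$ and $\mathcal K'$.

In mode 1, a block $J$ contributes a flattening of $\sum_i\mathbf e_i\otimes\mathbf f_i^{\otimes|J|}$. Call $J$ *one-sided* if $J\subset\{1,2\}$ and its label is row, or $J\subset\{3,4\}$ and its label is column. A one-sided block contributes at most $\|\mathbf F\|_F\le\sqrt k$. A fixed block contributes at most one. Any other block also contributes at most one, because it is a diagonal tensor with indices on both sides, multiplied by contractions.

Let $d_2$ be the dimension on which the $\mathbf P^t$ act. Orthogonality of these projections gives four bounds.

- **(K1)** $\|\mathcal K\|_F^2=\sum_t(\operatorname{rank}\mathbf P^t)^2\le d_2k_2$.
- **(K2)** After identifying a pair of indices other than $\{1,3\}$ or $\{2,4\}$, the squared Frobenius norm is $\sum_{j,t}(P^t_{jj})^2\le d_2$.
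- **(K3)** The flattening of one index against the other three has norm at most $\sqrt{k_2}$, since $\|\sum_t\mathbf P^t\mathbf x\otimes\mathbf P^t\|_F^2\le k_2\|\mathbf x\|^2$. In particular, fixing an index leaves Frobenius norm at most $\sqrt{k_2}$.
- **(K4)** The flattening of $\{1,2\}$ against $\{3,4\}$ is the projection $\sum_t\mathbf P^t\otimes\mathbf P^t$, of norm one.

The same bounds hold for $\mathcal K'$, with dimension $N/d_2$, rank bound $k_3$, and exceptional pairs $\{1,4\}$ and $\{2,3\}$. Note that
$$k_2k_3=k^{M-1},\qquad k\le k_2\le k_3\le\min(k^{M-2},k^{M/2}).$$

*Step 3: the cases.* Suppose first that no block is fixed. A block of size at least three gives (K2) for both $\mathcal K$ and $\mathcal K'$, and so does a block $\{1,2\}$ or $\{3,4\}$. Any other pair gives (K2) for one of them and is never one-sided. The weighted flattening norms are as follows.

| Block sizes | Bound |
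|---|---|
| $4$ | $\sqrt{\theta N}=\sqrt s$ |
| $3,1$ | $\sqrt{\theta vkN}\le s^{1/2}\Psi^{1/4}$ |
| $2,2$ | $\theta\sqrt{Nk_3}\le s/\sqrt d$ |
| $2,1,1$ | $\sqrt\theta\,vk\sqrt{Nk_3}\le\sqrt{s\Psi}$ |
| $1,1,1,1$ | $v^2k\sqrt{Nk^{M-1}}=\Psi$ |

These follow from (K1) and (K2), with three exceptions. For two one-sided pairs, (K4) gives $\theta k$. For four singletons of which exactly three are one-sided, the labels split three against one, and (K3) gives $v^2k^{3/2}k^{(M-1)/2}$. For four one-sided singletons, (K4) gives $v^2k^2$. Each is within the tabulated bound.

If some block is fixed, (K3) bounds the factors from $\mathcal K$ and $\mathcal K'$ together by $k^{(M-1)/2}$. There are at most three nonfixed blocks, each contributing at most $\sqrt{vk}$. The total is at most
$$k^{(M-1)/2}\max\{1,(vk)^{3/2}\}\le\sqrt N+\Psi^{3/4}k^{1/4}.$$

*Step 4: the six quadratic terms.* Sum out the index $a_b=a_{b'}$. This turns $\mathcal K$ into $\mathbf I$ or $\sum_t(\operatorname{tr}\mathbf P^t)\mathbf P^t$, and similarly for $\mathcal K'$. At most one of the two is not the identity.

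In mode 1 it produces a Kronecker factor $\mathbf F^2$, unless the pair is $\{1,2\}$ or $\{3,4\}$. For those two pairs, both matrices above are identities. The term is then the outer product of $\operatorname{vec}(\mathbf F^2)$ and the vectorization of a matrix of rank at most $k$.

In every case the norm of the term is at most $\theta k^{M/2}\|\mathbf S-\mathrm E\mathbf S\|$, where
$$\mathbf S=\mathbf F\,\widetilde{\mathbf B}^{(c)}_{(1)}\,\boldsymbol\Omega\,\widetilde{\mathbf B}^{(c')T}_{(1)}\,\mathbf F$$
for a deterministic $N\times N$ matrix with $\|\boldsymbol\Omega\|\le1$. Apply Step 1 to $\mathbf S$. A nonfixed pair gives $\sqrt{\theta N}$. Two nonfixed singletons give $v\sqrt{kN}$ with equal labels and at most $vk$ with different labels. Labelings with a fixed block give at most $1+\sqrt{vk}$. Thus $|||\mathbf S-\mathrm E\mathbf S|||\lesssim\sqrt s+v\sqrt{kN}$, and these terms contribute $\lesssim\sqrt{s\Psi}+\Psi$.

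By (5) and (10), all the bounds in Steps 3 and 4 are $O(sL^{-K/2})$. ∎

**Lemma 3.** *Let $\mathcal P=\sum_i\omega_i(\mathbf u_i\otimes\mathbf u_i)(\mathbf u_i\otimes\mathbf u_i)^T$, with orthonormal $\mathbf u_i\in\mathbb R^d$ and $\omega_i\in[0,1]$. Given a tolerance $\zeta\le10^{-3}$ and $\widehat{\mathcal P}$ with $\|\widehat{\mathcal P}-\mathcal P\|\le\zeta$, a randomized polynomial-time procedure lists unit vectors, each within $\sqrt{10\zeta}$ of some $\pm\mathbf u_i$. With probability at least $1-e^{-d}$, every $i$ with $\omega_i=1$ is represented.*

*Proof.* Compress the operators to the space of symmetric matrices, with orthonormal basis $\{\mathbf H_j\}$. By semidefinite programming, find a linear map $\mathcal M$ on this space with
$$\|\mathcal M-\widehat{\mathcal P}\|\le\zeta,\qquad \sum_j\mathcal M(\mathbf H_j)^2\preceq\mathbf I.$$
The map $\mathcal P$ is feasible, and any solution has $\|\mathcal M-\mathcal P\|\le2\zeta$.

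Draw a standard normal element $\mathbf G$ of the space. Let $\mathbf x$ be a top unit eigenvector of $\mathcal M(\mathbf G)$, and let $\mathbf y$ be one of $\mathcal M(\mathbf x\mathbf x^T)$. List $\mathbf y$ if $\mathbf y^T\mathcal M(\mathbf y\mathbf y^T)\mathbf y\ge1-3\zeta$. A listed vector satisfies
$$\max_i\langle\mathbf y,\mathbf u_i\rangle^2\ge\sum_i\langle\mathbf y,\mathbf u_i\rangle^4\ge1-5\zeta,$$
which proves the first claim.

Now let $\omega_i=1$. Write $\mathbf G=g\mathbf u_i\mathbf u_i^T+\mathbf G'$ with independent terms, and put $h=\sqrt{2\log(2d)}$. By Jensen's inequality and (8), $\|\mathcal M(\mathbf G')\|\le2h$ with probability at least $1/2$. Independently, $g\ge20h$ with probability at least $d^{-C}$.

On both events, $\|\mathcal M(\mathbf G)/g-\mathbf u_i\mathbf u_i^T\|\le0.11$. The Davis–Kahan bound, $\sin\angle\le2\|\text{perturbation}\|/\text{gap}$, gives $\langle\mathbf x,\mathbf u_i\rangle^2\ge0.95$. Then $\mathcal P(\mathbf x\mathbf x^T)$ has top eigenvector $\mathbf u_i$ and gap at least $0.9$, so $\sin\angle(\mathbf y,\mathbf u_i)\le5\zeta$. Since $(1-25\zeta^2)^2-2\zeta\ge1-3\zeta$, this $\mathbf y$ is listed. Repeating the draw $d^{C+2}$ times completes the proof. ∎

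We now analyze Step 1 of the algorithm. A core entry has fourth cumulant $3\theta(1-\theta)$, so
$$\mathrm E\mathbf T_z=\beta\sum_i(\mathbf f_i\otimes\mathbf f_i)(\mathbf f_i\otimes\mathbf f_i)^T,\qquad \beta=3\theta(1-\theta)\sum_{j,t}(P^t_{jj})^2\sum_{l,t}(Q^t_{ll})^2.$$
In each mode, at least $3/4$ of the spectral mass of $\mathbf e_j$ lies within $2\widehat\alpha$ of $\lambda_{mj}$. This range meets at most two of the intervals $[tw,(t+1)w)$. Hence $\beta\ge cs$.

Put $\phi_i=f\{(\lambda_{1i}-z)/w\}$. Since $f$ is 1-Lipschitz, the spectral theorem gives $\|\mathbf f_i-\phi_i\mathbf e_i\|\le\widehat\alpha/w$. A matrix with columns $\mathbf x_i\otimes\mathbf y_i$ has norm at most $\|(\mathbf x_1,\dots,\mathbf x_d)\|\max_i\|\mathbf y_i\|$, and the same holds with the roles reversed. Replacing the four factors one at a time gives
$$\|\mathrm E\mathbf T_z/\beta-\mathcal P_z\|\le4\widehat\alpha/w,\qquad \mathcal P_z=\sum_i\phi_i^4(\mathbf e_i\otimes\mathbf e_i)(\mathbf e_i\otimes\mathbf e_i)^T.$$

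For large $K$, Lemma 2 and (9) show that $\max_z\|\mathbf T_z/\beta-\mathcal P_z\|\le L^{-13}/3$ with high probability. Every $i$ has $\phi_i=1$ for some $z$. Therefore $\max_z\|\mathbf T_z\|/\beta$ is within $L^{-13}/3$ of one, and Lemma 3 applies to each of the $O(d)$ windows. With high probability, Step 1 returns exactly one vector within $L^{-6}$ of each factor, up to sign.

### S3. Refinement and proof of Theorem 1

Write $\mathbf Z=\mathbf Z^{(1)}$, let $\mathcal S$ be the support of $\mathbf A$, and put $\mathbf A^\tau=\mathbf A-\eta_\tau(\mathbf A)$. A subscript $\mathcal S$ denotes restriction to the support. Let $\operatorname{dist}_t$ be the Euclidean distance to the set of arrays with entries in $[-t,t]$. Put $\rho=C\sigma\sqrt{RL}$ with $C$ large.

**Lemma 4.** *With high probability, each slice of $\mathbf A$ has at most $2s$ nonzero entries, $\|\mathbf A+\mathbf Z\|_F\le p$, and the following hold uniformly over modes $m\ne m'$ and $d\times d$ matrices $\mathbf H,\mathbf H'$.*

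- **(E1)** $\|\mathbf A_{(m)}\mathbf A_{(m)}^T-s\mathbf I\|=o(s)$.
- **(E2)** $|\langle\mathbf A\times_m\mathbf H,\mathbf A\times_{m'}\mathbf H'\rangle-(s/d)\operatorname{tr}\mathbf H\operatorname{tr}\mathbf H'|\le o(s)\|\mathbf H\|_F\|\mathbf H'\|_F$.
- **(E3)** $\|(\mathbf A\times_m\mathbf H)_{\mathcal S}\|_F\le o(\sqrt s)\|\mathbf H\|_F$ *if $\mathbf H$ has zero diagonal.*
- **(E4)** $\operatorname{dist}_L(\mathbf A_{(m)}^T\mathbf u)=o(\sqrt s)$ *for all unit vectors $\mathbf u$.*
- **(E5)** *For every $\tau$ used by the algorithm, $\|\mathbf A^\tau_{(m)}\|^2\le3s\tau$, and the off-diagonal part of $\mathbf A_{(m)}\mathbf A^{\tau T}_{(m)}$ has Frobenius norm at most $s\tau^{5/4}$.*
- **(E6)** *For all contractions $\mathbf V_1,\dots,\mathbf V_M$, any set of at most $4R$ entries of $[\![\mathbf Z;\mathbf V^T]\!]$ has norm at most $\rho$. Moreover, $\|\mathbf Z_{(m)}\mathbf V_{-m}\operatorname{clip}(\mathbf W_{(m)})^T\|_F\le\sqrt s\rho$ whenever $\mathbf W$ has at most $4R$ nonzero entries and $\|\mathbf W\|_F\le p$.*

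*Proof.* The first two claims follow from Chernoff's and Markov's inequalities.

(E1) A fiber $\mathbf a$ of $\mathbf A$ satisfies $\mathrm E(\mathbf a\mathbf a^T)^2\preceq C\theta(1+\theta d)\mathbf I$. By Bernstein's inequality, the largest squared fiber norm is $\lesssim1+\theta d$ in root mean square. Since $1+\theta d\le2s/d$, inequality (7) bounds the deviation by $\lesssim s/\sqrt d$.

(E2) Let $\mathbf A_t$ be the $d^{M-2}$ matrix slices along modes $m,m'$. The expression inside the absolute value is a bilinear form of $\sum_t(\mathbf A_t\otimes\mathbf A_t-\mathrm E\mathbf A_t\otimes\mathbf A_t)$. Expanding in columns gives
$$\|\mathrm E(\mathbf A_t\mathbf A_t^T\otimes\mathbf A_t\mathbf A_t^T)\|\le\theta^2d^2+d\{3\theta+(d+2)\theta^2\}\le C\theta d(1+\theta d),$$
and the same holds for the transpose. Applying (7) to $\bigoplus_t(\mathbf A_t\mathbf A_t^T-\theta d\mathbf I)$ shows that $\max_t\|\mathbf A_t\|^2\lesssim1+\theta d$ in root mean square. A second application of (7) bounds the norm of the sum by $\lesssim s/\sqrt d$.

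(E3) Let $\mathbf a^{(i)}$ be a fiber with entry $i$ set to zero, and put $\mathbf S_i=\sum_{\mathbf a}1\{a_i\ne0\}\mathbf a^{(i)}\mathbf a^{(i)T}$. The squared left side is $\sum_i\mathbf h_i^T\mathbf S_i\mathbf h_i$, where the $\mathbf h_i$ are the rows of $\mathbf H$. We have $\mathrm E\mathbf S_i\preceq\theta s\mathbf I$. The bounds used for (E1), applied to $\bigoplus_i\mathbf S_i$, give $\max_i\|\mathbf S_i\|\le\theta s+o(s)=o(s)$.

(E4) Fix $\mathbf u$ and condition on $\mathcal S$. The distance is a 1-Lipschitz function of the normal amplitudes. Its mean is $o(1)$, because each coordinate is normal with variance at most one. Gaussian concentration on a $d^{-1}$-net, together with (E1), gives the uniform bound $C\sqrt{dL}+\sqrt{2s}/d=o(\sqrt s)$.

(E5) The entries of $\mathbf A^\tau$ are independent, symmetric, bounded by $\tau$, and have variance at most $2\theta\tau^3$. As $d^2\le N$, the off-diagonal parts of $\mathbf A_{(m)}\mathbf A^{\tau T}_{(m)}$ and $\mathbf A^\tau_{(m)}\mathbf A^{\tau T}_{(m)}$ have expected squared Frobenius norms at most $2s^2\tau^3$ and $4s^2\tau^6$. These norms exceed $s\tau^{5/4}$ and $s\tau$, respectively, with probability $O(\sqrt\tau)$. The probabilities sum to $o(1)$ over the geometric sequence of thresholds. The diagonal entries of the second matrix are at most $2s\tau^2$.

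(E6) Each quantity is a supremum of $\langle\mathbf Z,\mathbf U\rangle$ over a family of tensors $\mathbf U$, of norm at most $1$ and $2\sqrt s$ respectively. For the second family, $\mathbf U_{(m)}=\mathbf H\operatorname{clip}(\mathbf W_{(m)})\mathbf V_{-m}^T$ with $\|\mathbf H\|_F\le1$. There are $e^{O(RL)}$ choices of support. Given the support, $\mathbf U$ is a $d^C$-Lipschitz function of $O(R+d^2)=O(R)$ parameters bounded by $p$. Each family thus has a $p^{-1}$-net of size $e^{O(RL)}$. A union bound and $\|\mathbf Z\|_F\le C\sigma\sqrt p$ finish the proof. ∎

The rest of the argument is deterministic, so dependence between the initial estimate and the data is harmless. The algorithm commutes with signed permutations of columns. We may therefore suppose that the initial columns are within $L^{-6}$ of those of $\mathbf I$.

*One update.* Consider a pass through Step 2 with $\sigma\le\epsilon\le L^{-6}$ and $\mathbf I\in\mathcal V_m$ for all $m$. For a current iterate put
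$$\mathbf H_m=\mathbf V_m^T-\mathbf I,\qquad \delta^2=2\sum_m\operatorname{tr}(\mathbf I-\mathbf V_m).$$
Each $\mathbf V_m$ is a contraction and each row of $\mathbf H_m$ has norm at most $2\epsilon$. Consequently,
$$\sum_m\|\mathbf H_m\|_F^2\le\delta^2\le4M\epsilon d,\qquad\|\mathbf H_m\|\le2,\qquad\|\operatorname{diag}\mathbf H_m\|_F^2\le\epsilon\delta^2.$$
Applying (E2) to $\mathbf H_m^T\mathbf H_m$ and $\mathbf H_{m'}^T\mathbf H_{m'}$ gives
$$\|\mathbf A\times_m\mathbf H_m\times_{m'}\mathbf H_{m'}\|_F^2\le(s/d)\delta^4+o(s)\delta^2=o(s)\delta^2.$$
Hence, for any set $J$ of modes,
$$\Big\|\mathbf A\times_{m\in J}\mathbf V_m^T-\mathbf A-\sum_{m\in J}\mathbf A\times_m\mathbf H_m\Big\|_F=o(\sqrt s)\,\delta.\tag{12}$$

The function $\eta_\tau$ is 2-Lipschitz and vanishes on $[-\tau,\tau]$. Thus for any tensor $\mathbf U$,
$$\|\eta_\tau(\mathbf A+\mathbf U)-\eta_\tau(\mathbf A)\|_F\le2\|\mathbf U_{\mathcal S}\|_F+2\operatorname{dist}_\tau(\mathbf U).$$
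Take $\mathbf U=\sum_m\mathbf A\times_m\mathbf H_m+[\![\mathbf Z;\mathbf V^T]\!]$. By (E3), (E1) for the diagonal parts, and (E6), we have $\|\mathbf U_{\mathcal S}\|_F\le o(\sqrt s)\delta+\rho$. Applying (E4) row by row gives $\operatorname{dist}_{2\epsilon L}(\mathbf A\times_m\mathbf H_m)=o(\sqrt s)\delta$. By (E6), at most $R$ noise entries exceed $\rho/\sqrt R\le\epsilon L$ in magnitude, and they have norm at most $\rho$. Since $(2M+1)\epsilon L\le\tau$, these facts and (12) yield
$$\|\mathbf W-\eta_\tau(\mathbf A)\|_F\le o(\sqrt s)\,\delta+4\rho.\tag{13}$$

Also, $\|[\![\mathbf A;\mathbf V^T]\!]-\mathbf A\|_F\le\sqrt{2s}\sum_m\|\mathbf H_m\|_F\le3M\epsilon\sqrt R$. So at most $R$ entries of this difference exceed $\tau/2$ in magnitude. The same is true of the noise. It follows that $\mathbf W$ has at most $4R$ nonzero entries, and (E6) applies to it.

Write $\overline{\mathbf W}=\operatorname{clip}(\mathbf W_{(m)})$ and $\overline{\mathbf A}=\eta_\tau(\mathbf A)_{(m)}$. The matrix in the update is
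$$\mathbf A_{(m)}\overline{\mathbf A}^T+\mathbf A_{(m)}(\mathbf V_{-m}-\mathbf I)\overline{\mathbf A}^T+\mathbf A_{(m)}\mathbf V_{-m}(\overline{\mathbf W}-\overline{\mathbf A})^T+\mathbf Z_{(m)}\mathbf V_{-m}\overline{\mathbf W}^T.$$
We treat the four terms in turn, measuring errors in Frobenius norm.

1. By (E1) and (E5), the first is a symmetric matrix $\mathbf S\succeq s\mathbf I/2$ plus an error of at most $s\tau^{5/4}$.
2. Pair the second with $\mathbf H$, where $\|\mathbf H\|_F=1$. By (12) and (E5), the result is $\sum_{m'\ne m}\langle\mathbf A\times_m\mathbf H,\mathbf A\times_{m'}\mathbf H_{m'}\rangle+o(s)\delta$. By (E2), its magnitude is at most $s\delta^2/\sqrt d+o(s)\delta=o(s)\delta$.
3. Clipping is the projection onto a convex set that contains $\overline{\mathbf A}$. So (13) bounds the third by $o(s)\delta+C\sqrt s\rho$.
4. The fourth is at most $\sqrt s\rho$, by (E6).

The matrix is therefore $\mathbf S+\mathbf S'$, with $\|\mathbf S'\|_F\le o(s)\delta+C\sqrt s\rho+s\tau^{5/4}$. Let $\mathbf V_m^+$ be the maximizer. The symmetric part of $\mathbf I-\mathbf V_m^+$ is positive semidefinite and $\mathbf I$ is feasible, so
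$$\tfrac s2\operatorname{tr}(\mathbf I-\mathbf V_m^+)\le\langle\mathbf I-\mathbf V_m^+,\mathbf S\rangle\le\langle\mathbf V_m^+-\mathbf I,\mathbf S'\rangle\le\{2\operatorname{tr}(\mathbf I-\mathbf V_m^+)\}^{1/2}\|\mathbf S'\|_F.$$
For large $d$, this gives
$$\delta^+\le\delta/2+C\sigma\sqrt{dL}+C\tau^{5/4}.$$

*Successive passes.* Since $\epsilon\le L^{-6}$, we have $\tau^{5/4}=o(\epsilon)$. Step 2 therefore ends with $\delta\le C_2\sigma\sqrt{dL}+\epsilon/4$ for a constant $C_2$. Take $C_1\ge4C_2$. If the algorithm continues, then $\delta\le\epsilon/2$ and $\sigma\le\epsilon/2$, so the hypotheses hold for the next pass. After $O(\log(1/\sigma))$ passes it stops, with $\delta\le C\sigma\sqrt{dL}$. Then $\|\widehat{\boldsymbol\Gamma}_m-\mathbf I\|_F\le2\delta$, which is the second bound of Theorem 1.

*The final selection.* Put $\mathbf U=[\![\mathbf A;\widehat{\boldsymbol\Gamma}^T]\!]-\mathbf A$. By (E1), $\|\mathbf U\|_F\le C\sqrt s\,\delta\le C\rho$. The tensor $\widehat{\mathbf A}$ is a best $\lfloor2R\rfloor$-sparse approximation to $\mathbf A+\mathbf U+[\![\mathbf Z;\widehat{\boldsymbol\Gamma}^T]\!]$. Comparing it with $\mathbf A$ and using (E6),
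$$\|\widehat{\mathbf A}-\mathbf A\|_F^2\le2(\|\mathbf U\|_F+\rho)\|\widehat{\mathbf A}-\mathbf A\|_F.$$
Hence $\|\widehat{\mathbf B}-\mathbf B\|_F=\|\widehat{\mathbf A}-\mathbf A-\mathbf U\|_F\le C\rho$. This proves Theorem 1. ∎

### S4. Proof of Theorem 2

Here $k$ is the run length of the tied instance. Given the $G_i$, put
$$\mathbf Y=\frac{\sum_iG_iX_i\mathbf Y_i}{\sum_iG_iX_i^2}=\mathbf B+\mathbf Z.$$
The residuals $\mathbf Y_i-X_i\mathbf Y$ are independent of $(\mathbf Y,\mathbf A,\boldsymbol\Gamma)$. Averaging an estimator over them increases neither its degree nor its risk. It thus suffices to consider polynomials in $\mathbf Y$.

The noise $\mathbf Z$ is independent of $(\mathbf A,\boldsymbol\Gamma)$. Its entries are independent normal variables with variances $\sigma_a^2\asymp\sigma^2$, constant on products of runs. Consequently, given $\boldsymbol\Gamma$, the tensor $[\![\mathbf Y;\boldsymbol\Gamma^T]\!]$ has independent entries distributed as $A_a+Z_a$. Put
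$$v_a=\theta+\sigma_a^2,\qquad t=\min_av_a/(6D^2)\asymp v/D^2.$$

Write $\operatorname{cum}(\xi,\mathbf Y^{[q]})$ for the tensor of joint cumulants of $\xi$ with $q$ entries of $\mathbf Y$. For $q=0$ it is $\mathrm E\xi$.

**Lemma 5.** *For every random variable $\xi$ with all moments finite and every polynomial $h$ of degree at most $D$,*
$$\mathrm E\{\xi-h(\mathbf Y)\}^2\ge\mathrm E\xi^2-\sum_{q=0}^D\frac{\|\operatorname{cum}(\xi,\mathbf Y^{[q]})\|_F^2}{q!\,t^q}.$$

*Proof.* Let $\phi$ be a univariate polynomial of degree at most $D$, and let $g$ be standard normal. The orthonormal Hermite polynomials satisfy $h_j'=\sqrt j\,h_{j-1}$ and $|h_j(0)|\le1$. Therefore
$$\mathrm E\phi'(g)^2\le D\,\mathrm E\phi(g)^2,\qquad \phi'(0)^2\le D^2\,\mathrm E\phi(g)^2.$$
It follows that $\theta\,\mathrm E\phi'(A_a)^2\le2D^2\theta\,\mathrm E\phi(g)^2\le2D^2\,\mathrm E\phi(A_a)^2$.

Let $x=A_a+Z_a$. Apply the last inequality conditionally on $Z_a$, and the first Hermite inequality conditionally on $A_a$. Adding the results gives
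$$v_a\,\mathrm E\phi'(x)^2\le3D^2\,\mathrm E\phi(x)^2.$$
Iterating this, starting from $\phi-\mathrm E\phi(x)$, yields
$$\sum_{j\ge0}\frac{t^j}{j!}\{\mathrm E\phi^{(j)}(x)\}^2\le\{\mathrm E\phi(x)\}^2+(e^{1/2}-1)\operatorname{var}\phi(x)\le\mathrm E\phi(x)^2.$$

Thus $\phi\mapsto(\sqrt{t^j/j!}\,\mathrm E\phi^{(j)}(x))_j$ is a contraction between Hilbert spaces, and so is the tensor product of these maps over $a$. Apply this product, given $\boldsymbol\Gamma$, in the coordinates $[\![\mathbf Y;\boldsymbol\Gamma^T]\!]$. Frobenius norms of derivative tensors are invariant under orthogonal changes of coordinates. Jensen's inequality over $\boldsymbol\Gamma$ then gives
$$\mathrm Eh(\mathbf Y)^2\ge\sum_q\frac{t^q}{q!}\|\mathrm E\nabla^qh(\mathbf Y)\|_F^2.$$
Sorting the moment–cumulant formula by the block containing $\xi$ gives
$$\mathrm E\,\xi h(\mathbf Y)=\sum_{q=0}^D\frac1{q!}\big\langle\operatorname{cum}(\xi,\mathbf Y^{[q]}),\mathrm E\nabla^qh(\mathbf Y)\big\rangle.$$
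Expand $\mathrm E(\xi-h)^2$ and complete the square for each $q$. ∎

For a matrix $\mathbf U$ with columns $\mathbf u_j$, let $\boldsymbol\Delta_q(\mathbf U)=\sum_j\mathbf u_j^{\otimes q}$.

**Lemma 6.** *Let $\mathbf U$ be Haar distributed on $O(k')$. Let $q_1,\dots,q_r\ge4$ be even, with sum $q$. Then*
$$\|\operatorname{cum}\{\boldsymbol\Delta_{q_1}(\mathbf U),\dots,\boldsymbol\Delta_{q_r}(\mathbf U)\}\|_F\le q^{Cq}(k')^{1-q/4}.$$

*Proof.* Within this proof, write $k$ for $k'$. Changing the sign of a row shows that an entry of the cumulant tensor vanishes unless each row index occurs an even number of times. At most $(qk)^{q/2}$ entries remain. It suffices to bound each by $q^{Cq}k^{1-q/2}$. The entries of $\boldsymbol\Delta_{q_b}$ are at most one in magnitude, so this is immediate if $k<4q$. Suppose $k\ge4q$.

Put $x_{ij}=\sqrt kU_{ij}$, with partial derivatives $\partial_{ij}$. For a multiset $I$ of row indices, let
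$$x_j^I=\prod_{i\in I}x_{ij},\qquad \mu_I=k^{-1}\sum_jx_j^I,\qquad \mu_\emptyset=1.$$
An entry of $\boldsymbol\Delta_{q_b}$ is $k^{1-q_b/2}\mu_I$ with $|I|=q_b$. Sums over multisets below count multiplicities.

Invariance under rotations of columns $j$ and $l$ gives $\mathrm E\sum_a(x_{aj}\partial_{al}-x_{al}\partial_{aj})\psi=0$ for smooth $\psi$. Take $\psi=x_{il}\phi$, sum over $l$, and use $\sum_lx_{il}x_{al}=k1\{i=a\}$. This gives
$$(1-k^{-1})\,\mathrm Ex_{ij}\phi=\mathrm E\mathcal D_{ij}\phi,\qquad \mathcal D_{ij}=\partial_{ij}-k^{-1}\sum_{a,l}x_{il}x_{aj}\partial_{al}.$$
Write $I=I'+i$, replace $\phi$ by $x_j^{I'}\phi$, and average over $j$. We obtain
$$\Big(1+\frac{|I|-2}k\Big)\mathrm E\mu_I\phi=\sum_{a\in I'}1\{a=i\}\,\mathrm E\mu_{I'-a}\phi+\mathrm E\mathcal D\phi.\tag{14}$$
Here $\mathcal D=k^{-1}\sum_jx_j^{I'}\mathcal D_{ij}$ is a derivation, and direct calculation gives
$$\mathcal D\mu_J=k^{-1}\sum_{a\in J}\big(1\{a=i\}\,\mu_{I'+J-a}-\mu_{I'+a}\,\mu_{J-a+i}\big).\tag{15}$$
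If $|I|$ and $|J|$ are even, all multisets on the right sides have even size.

Let $\kappa(u,r)$ be the largest value of $|\operatorname{cum}(\psi,\mu_{J_1},\dots,\mu_{J_r})|$, where $\psi$ is a product of $\mu$'s, all multisets have even size, and their total size is at most $u$. Set $\kappa(u,-1)=0$. If $\psi=1$, the cumulant is $1\{r=0\}$.

Otherwise write $\psi=\mu_I\psi'$ with $|I|\ge2$. Apply (14) to $\phi=\psi'e^g$, where $g=\sum_bz_b\mu_{J_b}$. Divide by $\mathrm Ee^g$ and take the coefficient of $z_1\cdots z_r$. The first sum in (14) has at most $u$ terms, each of smaller total size. By (15), differentiating $\psi'$ gives at most $2u$ terms with coefficient $\pm1/k$. Differentiating $e^g$ gives at most $2u$ such terms, each with one fewer argument in the cumulant. The total size never increases. For even $u\le q$, the cumulant is therefore bounded by
$$q\,\kappa(u-2,r)+\frac{2q}k\kappa(u,r)+\frac{2q}k\kappa(u,r-1).$$
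Since $k\ge4q$, this yields
$$\kappa(u,r)\le\max\Big\{1\{r=0\},\ 2q\,\kappa(u-2,r)+\frac{4q}k\kappa(u,r-1)\Big\}.$$
Induction gives $\kappa(u,r)\le(4q)^{u/2}(8q/k)^r$. The entry to be bounded is at most $k^{r-q/2}\kappa(q,r-1)\le q^{Cq}k^{1-q/2}$. ∎

The blocks of $\boldsymbol\Gamma_m$ are independent and have disjoint supports. There are at most $d/k$ of them, each of size at least $k$. Summing squared norms gives
$$\|\operatorname{cum}\{\boldsymbol\Delta_{q_1}(\boldsymbol\Gamma_m),\dots,\boldsymbol\Delta_{q_r}(\boldsymbol\Gamma_m)\}\|_F\le q^{Cq}\sqrt{dk}\;k^{-q/4}.\tag{16}$$

**Lemma 7.** *Put $\Lambda=(d\alpha_*/k)^{(M+1)/2}$. For $q\ge4$,*
$$\|\operatorname{cum}(\mathbf B^{[q]})\|_F\le q^{Cq}\sqrt{dk}\,(v^2\Lambda)^{q/4},\qquad\|\operatorname{cum}(\boldsymbol\Delta,\mathbf B^{[q]})\|_F\le q^{Cq}\sqrt{d/k}\,(v^2\Lambda)^{q/4}.$$
*The first cumulant vanishes for $q=3$, and the second vanishes for $q=1,2,3$.*

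*Proof.* Given $\boldsymbol\Gamma$, the cumulant of $\mathbf B$ of order $j$ is $\chi_j\bigotimes_m\boldsymbol\Delta_j(\boldsymbol\Gamma_m)$. Here $\chi_j$ is the $j$th cumulant of a core entry. It vanishes for odd $j$ and satisfies $|\chi_j|\le\theta j^{Cj}$. For $j=2$, the conditional cumulant is the constant $\theta\mathbf I$.

The law of total cumulance [3] expresses a cumulant as a sum, over partitions of its arguments, of joint cumulants of conditional cumulants. A joint cumulant with two or more arguments vanishes if one of them is constant. So only partitions into even blocks of size at least four contribute, and the vanishing claims follow.

Consider such a partition with $r\le q/4$ blocks. For families $(x_{mb})_b$ that are independent across $m$, the product formula of [10] states that
$$\operatorname{cum}\Big(\prod_mx_{m1},\dots,\prod_mx_{mr}\Big)=\sum_{\pi_1,\dots,\pi_M}\prod_m\prod_{J\in\pi_m}\operatorname{cum}(x_{mb}:b\in J),$$
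where the sum is over partitions of $\{1,\dots,r\}$ whose join has one block. Connectedness forces $\sum_m(r-|\pi_m|)\ge r-1$. Each product thus has at most $(M-1)r+1$ factors.

There are at most $q^{Cq}$ terms, and Frobenius norms multiply under tensor products. By (16),
$$\|\operatorname{cum}(\mathbf B^{[q]})\|_F\le q^{Cq}\sqrt{dk}\;k^{-Mq/4}\max_{r\le q/4}\{\theta(dk)^{(M-1)/2}\}^r.$$
The quantity in braces is at least one by (A4), so we may replace $r$ by $q/4$. The first bound follows because $\theta(dk)^{(M-1)/2}k^{-M}=v^2\Lambda$.

For the second bound, $\boldsymbol\Delta$ is one additional argument of order four, present only in mode 1. Connectedness now gives
$$(r+1-|\pi_1|)+\sum_{m\ge2}(r-|\pi_m|)\ge r.$$
The number of factors is again at most $(M-1)r+1$, and (16) supplies an additional $k^{-1}$. ∎

We can now finish the proof. Since $\Lambda\le(C\alpha_*/\alpha)^{(M+1)/2}$, a sufficiently large $C_0$ ensures that
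$$q^{2Cq}(v^2\Lambda)^{q/2}t^{-q}\le2^{-q}\qquad(4\le q\le D+1).\tag{17}$$

The covariance of $\mathbf B$ is $\theta\mathbf I$. The best linear estimator is therefore $(\theta/v_a)Y_a$ in entry $a$, and
$$\mathcal R_{\rm lin}=\sum_a\theta\sigma_a^2/v_a\asymp R\sigma^2/v\asymp\min(R,p\sigma^2).$$
Apply Lemma 5 to $\xi_a=B_a-(\theta/v_a)Y_a$, taking for $h$ the estimator minus this linear term. The cumulants for $q=0,1$ vanish. For $q\ge2$, normality of $\mathbf Z$ gives
$$\operatorname{cum}(\xi_a,\mathbf Y^{[q]})=(\sigma_a^2/v_a)\operatorname{cum}(B_a,\mathbf B^{[q]}).$$
Summing over $a$ and using Lemma 7 and (17),
$$\mathrm E\|\widehat{\mathbf B}-\mathbf B\|_F^2\ge\mathcal R_{\rm lin}-C\frac{\sigma^4}{v^2}\sum_{q=4}^{D+1}\frac{\|\operatorname{cum}(\mathbf B^{[q]})\|_F^2}{t^{q-1}}\ge\mathcal R_{\rm lin}-C\frac{\sigma^4d^2}v.$$
This proves (a).

For (b), apply Lemma 5 to each entry of $\boldsymbol\Delta$. Its joint cumulants with $\mathbf Y$ equal those with $\mathbf B$. We have $\|\boldsymbol\Delta\|_F^2=d$, and (16) gives $\|\mathrm E\boldsymbol\Delta\|_F^2\le Cd/k$. By Lemma 7 and (17), the terms with $q\ge1$ sum to at most $d/k$. Since $k\asymp\alpha d$, the result follows. ∎

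### S5. Proofs of Proposition 1 and Corollary 1

*Proposition 1(a).* The residuals depend only on the errors, so the basis is independent of $\boldsymbol\Gamma$. The vector $\boldsymbol\gamma_{mj}$ is uniform on the unit sphere of a subspace of dimension $k'\ge k$. If $\mathbf P$ projects onto that subspace, then, given the basis,
$$\sum_i\mathrm E\langle\mathbf u_i,\boldsymbol\gamma_{mj}\rangle^4=\frac{3\sum_i\|\mathbf P\mathbf u_i\|^4}{k'(k'+2)}\le\frac3k.$$

*Proposition 1(b).* Consider the tensors $[\![\mathbf A';\boldsymbol\Gamma']\!]$ with orthogonal factors, at most $2R$ nonzero core entries, and $\|\mathbf A'\|_F^2\le2R$. This set contains $\mathbf B$ with high probability. Since $R\ge d^2$, it has a $\sigma$-net of log-cardinality at most $CR\log(d/\sigma)$. Let $\widehat{\mathbf B}$ and $\mathbf B'$ be the net points nearest to $\widetilde{\mathbf B}^{(1)}$ and $\mathbf B$. The least squares inequality and a union bound give, with high probability,
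$$\|\widehat{\mathbf B}-\mathbf B\|_F^2\le\sigma^2+2\langle\mathbf Z^{(1)},\widehat{\mathbf B}-\mathbf B'\rangle\le\sigma^2+C\sigma\sqrt{R\log(d/\sigma)}\,(\|\widehat{\mathbf B}-\mathbf B\|_F+\sigma).$$
Solving this inequality proves the claim. ∎

*Corollary 1.* Assumption (A4) holds for large $d$, and $\alpha_*\asymp d^{-a_*}$ with $a_*<1$. If $a>a_*$, the stated conditions imply (6), and $\sigma^2RL=o\{\min(R,p\sigma^2)\}$. If $a<a_*$, Theorem 2 applies for any $\kappa<(a_*-a)/C_0$, and its condition on the $G_i$ holds with high probability. ∎
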